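# Sharp Rates for Ridge and Principal Component Regression with Many Stationary Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge and principal component forecasts are analysed in a factor model with possibly weak factors, without independence or mixing conditions. Three results are obtained. First, when sample covariances converge only componentwise, the term $n^{3\delta/2}/\sqrt T$ in the rates of De Mol, Giannone and Reichlin (2024) is lowered to $n^{\delta}/\sqrt T$, and to $1/\sqrt T+n^{3\delta/2}/T^{3/4}$ if the regression on the true factors is root-$T$ consistent. Both rates are minimax and are attained by principal components and by ridge regression of order three. Second, the exact worst-case rate of ordinary ridge is found. It gives consistency on the largest possible range of factor strengths, but it shows that the published equivalence with principal components needs a correction. Third, under a spectral bound on the idiosyncratic component, a polynomial factor in the rates known for serially correlated errors is replaced by a logarithm.

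*Keywords:* Weak factors; Forecasting; Ridge regression; Stationary time series; Minimax rates

## 1. Introduction

This paper determines how accurately ridge regression and principal component (PC) regression forecast from $n$ stationary predictors observed over $T$ periods. The main difficulty is that the predictors at the forecast date depend on the sample from which the coefficients were estimated.

PC forecasts with strong factors were studied by Stock and Watson (2002) and Bai and Ng (2006). Ridge regression (Hoerl and Kennard, 1970) was brought into this setting by De Mol et al. (2008); see also Carrasco and Rossi (2016).

Our starting point is De Mol, Giannone and Reichlin (2024), hereafter DGR. They let the weakest dominant eigenvalue of the covariance matrix grow like $n^{1-\delta}$ and the next one like $n^{1-\alpha}$, with $0\le\delta<\alpha\le1$. On the dynamics they assume only stationarity and componentwise root-$T$ convergence of sample covariances. For ridge they state the rate

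$$\frac{n^{3\delta/2}}{\sqrt T}+n^{(\delta-\alpha)/2},\tag{1}$$

and they obtain the same first term for PC. Their Theorems 1 and 2 state that, in a factor model with $\delta=0$, both methods reach the optimal forecast at the rate (1).

Other work on weak factors restricts the dependence further. Fan et al. (2024) and Choi and Yuan (2024) estimate factors from noise that is independent over time or only locally dependent. Brownlees et al. (2024) bound the risk of PC regression under geometric mixing and conditional homoskedasticity of the predictors. The closest forecasting results are those of Boot and Keijsers (2025), who build on Bai and Ng (2023). Their idiosyncratic errors are a separable linear transform of i.i.d. variables, and their regression errors have mean zero given all predictors. They recover the strong-factor rate for ridge. With serial correlation, however, their PC bound contains the term $n^{\delta/2}(1+n/T)/n^{1-\delta}$, and for $T=O(n)$ their ridge bound contains its square root. When $n\asymp T$, these bounds give consistency only for $\delta<2/3$.

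We first work under the assumptions of DGR. Theorem 1 replaces the first term of (1) by $n^\delta/\sqrt T$. If the infeasible regression on the factors is root-$T$ consistent, it replaces it by $T^{-1/2}+n^{3\delta/2}T^{-3/4}$. These rates hold for PC and for a higher-order form of ridge, and no forecast can improve on them (Theorem 3). The condition for consistency is thereby relaxed from $n^{3\delta}/T\to0$ to $n^{2\delta}/T\to0$, which is necessary.

Ordinary ridge is consistent on the same enlarged range, with first term $n^{3\delta/4}T^{-3/8}$. No choice of penalty does better (Theorem 4). At $\delta=0$ this contradicts Theorem 1 of DGR, and Section 6 identifies the step of their proof that fails. Their conclusion is restored by ridge of order two.

We then replace componentwise convergence by the spectral bound of Bai and Ng (2023). For stationary data, Theorem 2 reduces the factor $n^{\delta/2}$ of Boot and Keijsers to $\log T$, for PC and for ordinary ridge. It needs neither their linear structure nor their exogeneity condition. When $n\asymp T$ it gives consistency for every $\delta<1$.

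The proofs use stationarity to average over rolling windows. The tools applied to this average are classical: the dyadic decomposition of Rademacher and Menshov, and the triangular truncation inequality of Kwapień and Pełczyński (1970). We also use the contour representation of spectral projections (Kato, 1966) and the aliasing formula for the trapezoidal rule (Trefethen and Weideman, 2014). Frostig et al. (2016) combined ridge solutions to approximate PC regression for computational purposes.

### Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. For $L$ of full column rank, $L^+=(L'L)^{-1}L'$. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

Limits are taken along any sequence with $n,T\to\infty$, and the model may change along the sequence. The number of factors $r$, the horizon $h\ge1$, the order $q$ and the constant $M\ge1$ are fixed. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $T$.

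## 2. General Setting

The predictors $X_t=(x_{1t},\dots,x_{nt})'$ and the target satisfy

$$X_t=\Lambda F_t+\xi_t,\qquad y_{t+h}=\gamma'F_t+v_{t+h},$$

where $\Lambda$ is a non-random $n\times r$ matrix. Let $\Psi=\mathbb E\,\xi_t\xi_t'$.

**Assumption 1.** The process $(F_t,\xi_t,v_{t+h})$ is strictly stationary with mean zero, and

(i) $\mathbb EF_tF_t'=I$, $\mathbb EF_t\xi_t'=0$ and $\mathbb EX_tv_{t+h}=0$;

(ii) $\mathbb Ex_{it}^2=1$ and $\|\gamma\|^2+\mathbb Ev_{t+h}^2\le M$;

(iii) $\Lambda'\Lambda\succeq(d/M)I$ and $\|\Psi\|\le M\psi$, where $1\le\psi\le d\le n$.

The factors may have different strengths. We put

$$\rho=\frac{\psi}{d},\qquad\theta=\frac{n}{d\sqrt T}.$$

In the parametrization of DGR, $d=n^{1-\delta}$ and $\psi=n^{1-\alpha}$, so that $\rho=n^{\delta-\alpha}$ and $\theta=n^\delta/\sqrt T$.

Each upper bound uses one of the next two assumptions. The first is Assumption 4 of DGR, with the sample length written as $m$.

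**Assumption 2.** For all $m\ge1$ and all $i,j$,

$$\operatorname{Var}\Big(\sum_{s=1}^mx_{is}x_{js}\Big)\le Mm,\qquad\operatorname{Var}\Big(\sum_{s=1}^mx_{is}y_{s+h}\Big)\le Mm.$$

**Assumption 3.** We have $\|T^{-1}\sum_{s=1}^T\xi_s\xi_s'\|=O_p(\mu)$, and $T^{-1}\sum_{s=1}^TF_sF_s'\to I$ in probability.

Bai and Ng (2023) and Boot and Keijsers (2025) have $\mu=1+n/T$. Some statements also use the following condition, which does not involve the panel.

**Assumption 4.** We have $T^{-1}\sum_{s=1}^TF_sv_{s+h}=O_p(T^{-1/2})$.

The estimation sample is $(X_s,y_{s+h})$, $s=1,\dots,T$. We write $S_{XX}=T^{-1}\sum_sX_sX_s'$ and $S_{Xy}=T^{-1}\sum_sX_sy_{s+h}$, and likewise for other variables. Their expectations are $\Sigma_{XX}=\Lambda\Lambda'+\Psi$ and $\Sigma_{Xy}=\Lambda\gamma$. The aim is to estimate the optimal forecast $\gamma'F_t$ at a non-random date $t$. The upper bounds hold for any such date, in particular for the last available one, $t=T+h$.

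Let $\hat d_1\ge\hat d_2\ge\cdots$ be the eigenvalues of $S_{XX}$, with orthonormal eigenvectors $\hat u_j$. The estimators are

$$\hat\beta_{PC}=\sum_{j=1}^r\hat d_j^{-1}\hat u_j\hat u_j'S_{Xy},\qquad\hat\beta_{\lambda,q}=S_{XX}^{q-1}\big(S_{XX}^q+\lambda^qI\big)^{-1}S_{Xy}.$$

We call the second one ridge of order $q$. Such power versions of ridge go back to Goldstein and Smith (1974) and Hoerl and Kennard (1975). Order one is ordinary ridge. Order two minimizes $\|S_{Xy}-S_{XX}\beta\|^2+\lambda^2\|\beta\|^2$.

Finally, let $Q=I-\Lambda\Lambda^+$ and decompose the predictors as

$$X_s=\Lambda z_s+w_s,\qquad z_s=\Lambda^+X_s=F_s+\Lambda^+\xi_s,\qquad w_s=QX_s=Q\xi_s.$$

Since $\|\Lambda^+\|^2\le M/d$, we have

$$\mathbb E\|z_s-F_s\|^2\le rM^2\rho.\tag{2}$$

## 3. Bounds for the covariance matrices at the forecast date

Put $A=S_{ww}$ and $B=(S_{wz},S_{wy})$. We call a pair of sequences $(\eta,\chi)$, with $0<\chi\le1$, *admissible* if for every $\varepsilon>0$ there is a constant $K$ such that, for large $n$ and $T$, the following hold with probability at least $1-\varepsilon$:

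$$S_{zz}\succeq I/2,\qquad\|A\|\le K\eta,\qquad\|B\|^2\le K\eta\chi^2,\tag{3}$$

$$\|w_t'A^kB\|\le\chi(K\eta)^{k+1}\quad\text{for all }k\ge0.\tag{4}$$

The content of (4) is that $w_t$ costs only a factor $\sqrt\eta$, although its norm can be of order $\sqrt n$ and it depends on $A$ and $B$. We prove this under each of Assumptions 2 and 3.

**Lemma 1.** *Let Assumptions 1 and 2 hold and put $\eta=\psi+n/\sqrt T$. Let $\Gamma_s$ be a matrix with $n$ rows that is a fixed function of $(X_s,y_{s+h})$, with $\mathbb E\|\sum_{s=1}^m\Gamma_s\|_F^2\le b^2m$ for all $m$. Then*

$$\mathbb E\Big\|w_t'\,\frac1T\sum_{s=1}^T\Gamma_s\Big\|\le Cb\sqrt{\eta/T}.$$

**Proof.** For a block $\mathcal J$ of $m$ consecutive integers, let $A_{\mathcal J}=m^{-1}\sum_{j\in\mathcal J}w_{t+j}w_{t+j}'$. Its mean is $Q\Psi Q$. Bounding its deviation in Frobenius norm by Assumption 2 gives $\mathbb E\|A_{\mathcal J}\|\le C(\psi+n/\sqrt m)$. For any random matrix $H$, the Cauchy–Schwarz inequality then yields

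$$\mathbb E\,\frac1m\sum_{j\in\mathcal J}\|w_{t+j}'H\|\le\mathbb E\big[\|A_{\mathcal J}\|^{1/2}\|H\|_F\big]\le C\Big(\psi+\frac n{\sqrt m}\Big)^{1/2}\big(\mathbb E\|H\|_F^2\big)^{1/2}.\tag{5}$$

No independence is needed here.

Let $H(j)=\sum_{s=j+1}^{j+T}\Gamma_s$ and choose $N=2^L$ with $T/2<N\le T$. By stationarity,

$$\mathbb E\|w_t'H(0)\|=\frac1N\sum_{j=0}^{N-1}\mathbb E\|w_{t+j}'H(j)\|.$$

With $j_l=2^l\lfloor j/2^l\rfloor$ we have

$$H(j)=H(0)+\sum_{l=0}^{L-1}\big[H(j_l)-H(j_{l+1})\big].$$

The $l$-th difference is constant on each dyadic block of $2^l$ values of $j$. It is either zero or the difference of two sums of $2^l$ consecutive $\Gamma_s$, so its mean squared Frobenius norm is at most $4b^22^l$.

Apply (5) on each of these blocks, and to $H(0)$ on the whole range. This gives

$$\mathbb E\|w_t'H(0)\|\le Cb\sqrt{T\eta}+Cb\sum_{l<L}\big(2^{l/2}\sqrt\psi+2^{l/4}\sqrt n\big)\le Cb\sqrt{T\eta}.$$

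Divide by $T$. □

**Lemma 2.** *Let Assumptions 1 and 2 hold with $\eta=\psi+n/\sqrt T=o(d)$. Then $(\eta,\sqrt{\eta/d})$ is admissible, and $\|S_{zy}-S_{zz}\gamma\|=O_p(\eta/d)$.*

**Proof.** Put $\Delta=S_{XX}-\Sigma_{XX}$ and $e=S_{Xy}-\Sigma_{Xy}$. Assumption 2 gives $\|\Delta\|=O_p(\eta)$ and $\|e\|=O_p(\sqrt{n/T})$. Moreover $\sqrt{n/T}\le\eta/\sqrt d$, because $d\le n$. With $A_0=Q\Psi Q$ and $B_0=(Q\Psi\Lambda^{+\prime},0)$,

$$A=A_0+Q\Delta Q,\qquad B=B_0+Q(\Delta\Lambda^{+\prime},e),$$

$$S_{zz}=I+\Lambda^+(\Psi+\Delta)\Lambda^{+\prime},\qquad S_{zy}=\gamma+\Lambda^+e.$$

These identities give (3) and the last claim.

For (4), apply Lemma 1 to $\Gamma_s=A_0^i(X_sX_s'-\Sigma_{XX})$ and to $\Gamma_s=A_0^i(X_sy_{s+h}-\Sigma_{Xy})$. The corresponding values of $b$ are $(M\eta)^i\sqrt M\,n$ and $(M\eta)^i\sqrt{Mn}$. Note also that $w_t'A_0^iQ=w_t'A_0^i$ and $\mathbb E\|w_t'A_0^iB_0\|\le(M\psi)^{i+1/2}\|B_0\|_F$. Hence, for all $i\ge0$,

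$$\mathbb E\|w_t'A_0^i\Delta\|+\sqrt d\;\mathbb E\|w_t'A_0^iB\|\le C(M\eta)^i\eta^{3/2}.$$

It follows that

$$Y=\eta^{-3/2}\sum_{i\ge0}(2M\eta)^{-i}\big(\|w_t'A_0^i\Delta\|+\sqrt d\,\|w_t'A_0^iB\|\big)$$

has bounded expectation.

For $K_0\ge2M$ large, the bounds $Y\le K_0$, $\|A\|\le K_0\eta$ and $\|B\|\le K_0\eta/\sqrt d$ hold together with probability as close to one as desired. On this event, the identity $A^k=A_0^k+\sum_{i<k}A_0^iQ\Delta QA^{k-1-i}$ gives

$$\|w_t'A^kB\|\le(k+1)K_0^{k+1}\frac{\eta^{k+3/2}}{\sqrt d}\le\sqrt{\eta/d}\,(2K_0\eta)^{k+1}.\qquad\square$$

The next lemma uses the inequality of Kwapień and Pełczyński (1970): replacing the entries below the diagonal of an $m\times m$ matrix by zeros multiplies its spectral norm by at most $C\log(2m)$.

**Lemma 3.** *Under Assumptions 1 and 3 with $\rho\to0$, the pair $(\mu\log T,1)$ is admissible.*

**Proof.** Put $\eta=\mu\log T$ and $U_s=(z_s',y_{s+h})'$. We have $\|A\|=O_p(\mu)$ and $\|B\|^2\le\|A\|\,T^{-1}\sum_s\|U_s\|^2=O_p(\mu)$. By (2), $S_{zz}\to I$ in probability. This proves (3).

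Let $W$ and $U$ have rows $w_s'/\sqrt T$ and $U_s'/\sqrt T$, for $s=1,\dots,2T$. Let $W_0$ have rows $w_{t+j}'/\sqrt T$, for $j=0,\dots,T-1$. Let $\Pi_j$ be the coordinate projection on $\{j+1,\dots,j+T\}$. The versions of $A$ and $B$ computed on this window are $A(j)=W'\Pi_jW$ and $B(j)=W'\Pi_jU$.

For a $T\times2T$ matrix, let $\mathcal T$ be the operation that multiplies row $j$ by $\Pi_j$. After padding with zeros, $\mathcal T$ is a difference of two triangular truncations. It therefore increases spectral norms by a factor of at most $C\log T$. Define

$$N_0=\mathcal T(W_0W'),\qquad N_{k+1}=\mathcal T(N_kWW').$$

By induction, row $j$ of $N_k$ is $T^{-1/2}w_{t+j}'A(j)^kW'\Pi_j$. Thus row $j$ of $N_kU$ is $T^{-1/2}w_{t+j}'A(j)^kB(j)$.

By stationarity, we can choose $K_0$ so that, with probability at least $1-\varepsilon/2$, we have $\|W\|^2\le K_0\mu$, $\|W_0\|^2\le K_0\mu$ and $\|U\|_F^2\le K_0$. On this event $\|N_k\|\le(CK_0\eta)^{k+1}$, and so

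$$\frac1T\sum_{j=0}^{T-1}\|w_{t+j}'A(j)^kB(j)\|^2=\|N_kU\|_F^2\le K_0(CK_0\eta)^{2k+2}.$$

The fraction of shifts $j$ at which (4) fails for some $k$ is then at most $K_0\sum_{k\ge0}(CK_0/K)^{2k+2}$. This is below $\varepsilon/2$ for large $K$.

By stationarity, the probability of failure at $j=0$ equals the expected fraction of failing shifts. It is therefore at most $\varepsilon$. □

## 4. Comparison of ridge and principal component regression for large *n* and *T*

Let $\tilde\gamma=S_{zz}^{-1}S_{zy}$, so that $z_t'\tilde\gamma$ is the least squares forecast of someone who knows $\Lambda$. We compare all the estimators with it through a single analytic function.

**Proposition 1.** *Let Assumption 1 hold and let $(\eta,\chi)$ be admissible with $\eta=o(d)$. Then*

$$X_t'\hat\beta_{PC}-z_t'\tilde\gamma=O_p(\chi\eta/d).\tag{6}$$

*If also $\eta/\lambda\to0$ and $\lambda/d\to0$, then for every integer $q\ge1$*

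$$X_t'(\hat\beta_{\lambda,q}-\hat\beta_{PC})=O_p\big((\lambda/d)^q+\chi(\eta/\lambda)^q\big).\tag{7}$$

**Proof.** Both $z_t$ and $S_{zy}$ are $O_p(1)$. We may therefore work on the event where (3) and (4) hold and $\|z_t\|+\|S_{zy}\|\le K$. Constants may now depend on $K$. Put $d_*=d/(8M)$ and $\eta_*=32K\eta$.

For complex $x,p$ with $|x|\le d_*$ and $|p|\le1/\eta_*$, define

$$R(p)=-\sum_{k\ge0}p^{k+1}A^k,$$

$$a(x,p)=\big[S_{zz}-x(\Lambda'\Lambda)^{-1}-S_{zw}R(p)S_{wz}\big]^{-1}\big[S_{zy}-S_{zw}R(p)S_{wy}\big],$$

$$\Phi(x,p)=z_t'a(x,p)+w_t'R(p)\big[S_{wy}-S_{wz}a(x,p)\big].$$

By (3) and (4), $\|B'R(p)B\|\le\chi^2/16$ and $\|w_t'R(p)B\|\le\chi$. The matrix inverted in $a(x,p)$ is within $1/4$ of $S_{zz}$, so its inverse has norm at most 4. Consequently $\|a(x,p)\|\le C$ and $\|a(x,p)-a(x,0)\|\le C\chi^2$.

Thus $\Phi$ is analytic on the bidisc, with $|\Phi(x,0)|\le C$ and $|\Phi(x,p)-\Phi(x,0)|\le C\chi$. Write $\Phi=\sum_{j,k\ge0}\Phi_{jk}x^jp^k$. Then $\Phi_{00}=z_t'\tilde\gamma$, and Cauchy's estimates give

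$$|\Phi_{j0}|\le Cd_*^{-j},\qquad|\Phi_{jk}|\le C\chi\,d_*^{-j}\eta_*^k\quad(k\ge1).\tag{8}$$

We next relate $\Phi$ to the estimators. Apply the Courant–Fischer principle on the range of $\Lambda$ and on its orthogonal complement. This gives

$$\hat d_r\ge d/(2M)>d_*,\qquad\hat d_{r+1}\le\|A\|<\eta_*.$$

For $\eta_*<|\zeta|<d_*$, let $\beta=(S_{XX}-\zeta I)^{-1}S_{Xy}$. Multiplying $(S_{XX}-\zeta I)\beta=S_{Xy}$ by $\Lambda^+$ and by $Q$ gives

$$[S_{zz}-\zeta(\Lambda'\Lambda)^{-1}]\Lambda'\beta+S_{zw}Q\beta=S_{zy},\qquad S_{wz}\Lambda'\beta+(A-\zeta I)Q\beta=S_{wy}.$$

Since $(A-\zeta I)^{-1}=R(1/\zeta)$, eliminating $Q\beta$ shows that $\Lambda'\beta=a(\zeta,1/\zeta)$. As $X_t'\beta=z_t'\Lambda'\beta+w_t'Q\beta$, we obtain

$$X_t'(S_{XX}-\zeta I)^{-1}S_{Xy}=\Phi(\zeta,1/\zeta)=\sum_{j,k\ge0}\Phi_{jk}\zeta^{j-k}.\tag{9}$$

The mean of $(u-\zeta)^{-1}$ over a circle centred at zero is $1/u$ if $u$ lies outside the circle, and $0$ if it lies inside. Averaging (9) over a circle in the annulus therefore gives $X_t'\hat\beta_{PC}=\sum_j\Phi_{jj}$. With (8), this proves (6).

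The mean of $(u-\zeta)^{-1}$ over the $q$ roots of $\zeta^q=-\lambda^q$ is $u^{q-1}/(u^q+\lambda^q)$. The mean of $\zeta^{j-k}$ over these roots is zero unless $q$ divides $j-k$. Eventually $2\eta_*\le\lambda\le d_*/2$, and averaging (9) over the roots gives

$$|X_t'(\hat\beta_{\lambda,q}-\hat\beta_{PC})|\le\sum_{|j-k|\ge q}|\Phi_{jk}|\lambda^{j-k}.$$

Every term has $j\ge q$ or $k\ge q$. By (8), the sum is at most $C(\lambda/d_*)^q+C\chi(\eta_*/\lambda)^q$. □

The event used in this proof does not involve $\lambda$. The results below therefore also cover data-dependent penalties that have the stated order in probability.

## 5. Consistency rates under a factor model

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho\to0$ and $\theta\to0$, and put $\eta=\psi+n/\sqrt T$.*

*(i) For $\hat\beta=\hat\beta_{PC}$, and for $\hat\beta=\hat\beta_{\lambda,q}$ with $q\ge2$ and $\lambda\asymp\sqrt{\eta d}$,*

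$$X_t'\hat\beta-\gamma'F_t=O_p\big(\sqrt\rho+\theta\big).$$

*(ii) If Assumption 4 also holds, then for $\hat\beta_{PC}$, and for $\hat\beta_{\lambda,q}$ with $q\ge3$ and $\lambda\asymp\sqrt{\eta d}$,*

$$X_t'\hat\beta-\gamma'F_t=O_p\big(T^{-1/2}+\sqrt\rho+\theta^{3/2}\big).$$

*(iii) For ordinary ridge with $\lambda\asymp\eta^{3/4}d^{1/4}$,*

$$X_t'\hat\beta_{\lambda,1}-\gamma'F_t=O_p\big(\sqrt\rho+\theta^{3/4}\big).$$

**Proof.** We have

$$z_t'\tilde\gamma-\gamma'F_t=z_t'S_{zz}^{-1}(S_{zy}-S_{zz}\gamma)+\gamma'(z_t-F_t).\tag{10}$$

Since $\eta/d=\rho+\theta$, Lemma 2 and (2) show that (10) is $O_p(\sqrt\rho+\theta)$.

Alternatively, (2) and the Cauchy–Schwarz inequality give

$$S_{zy}-S_{zz}\gamma=\frac1T\sum_sz_s\big[v_{s+h}-\gamma'(z_s-F_s)\big]=\frac1T\sum_sF_sv_{s+h}+O_p(\sqrt\rho).\tag{11}$$

So (10) is $O_p(T^{-1/2}+\sqrt\rho)$ under Assumption 4.

Now use Lemma 2 and Proposition 1 with $\chi=(\rho+\theta)^{1/2}$. The bound (6) is $(\rho+\theta)^{3/2}$. The bound (7) is of order $(\rho+\theta)^{q/2}$ for $\lambda\asymp\sqrt{\eta d}$, and of order $(\rho+\theta)^{3/4}$ in case (iii). Adding the three contributions proves each claim. □

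With $d=n^{1-\delta}$ and $\psi=n^{1-\alpha}$, the three rates equal $n^{(\delta-\alpha)/2}$ plus, respectively,

$$\frac{n^\delta}{\sqrt T},\qquad\frac1{\sqrt T}+\frac{n^{3\delta/2}}{T^{3/4}},\qquad\frac{n^{3\delta/4}}{T^{3/8}}.$$

In particular, under Assumption 4 the root-$T$ term that DGR give for $\delta=0$ persists for weak factors as long as $n^{6\delta}=O(T)$.

**Remark 1.** Section 4 of DGR assumes no factor model. Its target $X_t'\beta_1$ is the projection of $y_{t+h}$ on the dominant population principal components. Let $V_1$ and $D_1$ contain the dominant eigenvectors and eigenvalues, and take $\Lambda=V_1D_1^{1/2}$ and $F_t=z_t$, so that $\gamma'F_t=X_t'\beta_1$.

The only change in Lemma 2 is that the last column of $B_0$ becomes $\mathbb Ew_sy_{s+h}$, which has norm $O(\sqrt\psi)$. The proof of (4), with $\sqrt\eta$ in place of $\sqrt d$, then shows that $(\eta,1)$ is admissible. The last term of (10) vanishes. Hence ridge of order $q\ge2$ estimates $X_t'\beta_1$ at the rate $n^\delta/\sqrt T+n^{\delta-\alpha}$, which for $\delta>0$ improves both terms of (1).

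Under the spectral bound, much weaker factors can be allowed.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold with $\rho\to0$ and $\mu\log T=o(d)$, and let $\lambda\asymp\sqrt{d\mu\log T}$. For $\hat\beta=\hat\beta_{PC}$, and for $\hat\beta=\hat\beta_{\lambda,q}$ with $q\ge2$,*

$$X_t'\hat\beta-\gamma'F_t=O_p\Big(\frac1{\sqrt T}+\sqrt\rho+\frac{\mu\log T}d\Big).$$

*For ordinary ridge the same holds with the last term replaced by its square root.*

**Proof.** Combine Lemma 3, Proposition 1, (10) and (11). □

To compare with Boot and Keijsers (2025), take $\psi=1$, $\mu=1+n/T$ and $n\asymp T$. For every $\delta<1$, Theorem 2 gives $n^{-(1-\delta)/2}$ for PC, and the same rate times $\sqrt{\log n}$ for ordinary ridge. With serial correlation, their Corollaries 2 and 3 contain the additional terms $n^{-(2-3\delta)/2}$ and $n^{-(2-3\delta)/4}$. For stationary data the gain is therefore polynomial for PC when $\delta>1/2$, and for ridge whenever $\delta>0$. We do not improve their bounds for strong factors or for serially independent errors.

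## 6. Optimality of the rates

In this section $t=T+h$, and $M$ is a sufficiently large absolute constant. A *forecast* is any measurable function of $X_1,\dots,X_{T+h}$ and $y_{1+h},\dots,y_{T+h}$.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $k\le m$, all singular values of a $k\times m$ standard Gaussian matrix are within $\sqrt k+u$ of $\sqrt m$, with probability at least $1-2e^{-u^2/2}$.

The difficult models have an idiosyncratic component that looks like an additional factor over about $T$ periods. Put $\kappa=d/(4n)$ and $\Omega=\kappa\operatorname{diag}(1,2,\vartheta)$, with $0<\vartheta\le1/4$. Take three independent processes:

- $G_s$, i.i.d. $N(0,\Omega)$;
- $\varepsilon_{is}$, i.i.d. $N(0,1)$;
- a stationary sign vector $\varsigma_s\in\{-1,1\}^n$, which at each date is redrawn uniformly with probability $1/(4T)$ and is otherwise unchanged.

Given unit vectors $o_1,\dots,o_n,\nu\in\mathbb R^3$ and a vector $\pi\in\mathbb R^3$, let $P=I-\nu\nu'$ and define

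$$o_{is}=Po_i+\varsigma_{is}(\nu'o_i)\nu,\qquad x_{is}=o_{is}'G_s+(1-o_{is}'\Omega o_{is})^{1/2}\varepsilon_{is},\qquad y_{s+h}=\pi'G_s.\tag{12}$$

**Lemma 4.** *Suppose that $\sum_io_io_i'\succeq(n/4)I$, $\nu_3^2\ge1/2$ and $\pi'\Omega\pi\le2$. Then (12) satisfies Assumptions 1 and 4 with $r=2$, with $\Psi$ diagonal and $I/2\preceq\Psi\preceq I$, and with*

$$v_{s+h}=\frac{(\pi'\nu)\,\nu'\Omega^{-1}G_s}{\nu'\Omega^{-1}\nu}.\tag{13}$$

*It satisfies Assumption 2 if $\|\Omega\nu\|\le T^{-1/2}$ and $\nu'\Omega\pi=0$. It satisfies Assumption 3 if $n\nu'\Omega\nu+1+n/T=O(\mu)$.*

**Proof.** Let $F_s$ be a standardized version of the two-dimensional vector $PG_s$, and take $o_i'PG_s$ as the common component of $x_{is}$. Because of the signs, the remainders $\xi_{is}$ are uncorrelated with each other and with $G_s$. Their variances lie in $[1/2,1]$, since $\mathbb Ex_{is}^2=1$ and $\|\Omega\|\le1/2$.

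A unit vector $u\perp\nu$ has $u_3^2\le1/2$, so $u'\Omega u\ge\kappa/2$. Hence $\Lambda'\Lambda\succeq(n\kappa/8)I=(d/32)I$.

The variable (13) is uncorrelated with $PG_s$, and subtracting it from $\pi'G_s$ leaves a linear function of $PG_s$. The pairs $(F_s,v_{s+h})$ are i.i.d. Gaussian. This gives Assumptions 1 and 4.

Given the signs, the observations are independent over time and Gaussian with bounded variances. The conditional variances of the sums in Assumption 2 are therefore at most $Cm$. It remains to consider the conditional means. Those of $x_{is}^2$ and $x_{is}y_{s+h}$ are constant, the latter because $\nu'\Omega\pi=0$. For $i\ne j$, the conditional mean of $x_{is}x_{js}$ is within $3\|\Omega\nu\|$ of a constant. Any function of $\varsigma_s$ has autocorrelation $(1-1/(4T))^{|l|}$ at lag $l$, and these sum to at most $8T$. The conditional means thus contribute a variance of at most $72mT\|\Omega\nu\|^2\le72m$.

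Finally, the matrix $(\xi_{is})$ is a sum of two matrices. The first has mean squared Frobenius norm at most $nT\nu'\Omega\nu$. The second has conditionally independent Gaussian entries with variances at most one. By Jensen's inequality, its mean squared spectral norm is at most that of a standard Gaussian matrix, which is $O(n+T)$. This gives Assumption 3. □

Let $\mathcal N$ be the event that no redraw occurs at dates $2,\dots,T+h$. It has probability at least $1/2$ when $T\ge h$.

**Theorem 3.** *Let $\rho\le1/4$, and consider any one of the following cases:*

*(i) Assumptions 1 and 2, with $\theta\le1/4$ and $\mathcal R=\sqrt\rho+\theta$;*

*(ii) Assumptions 1, 2 and 4, with $\theta\le1/4$ and $\mathcal R=T^{-1/2}+\sqrt\rho+\theta^{3/2}$;*

*(iii) Assumptions 1, 3 and 4, with $\psi+n/T\le\mu\le d/4$ and $\mathcal R=T^{-1/2}+\sqrt\rho+\mu/d$.*

*There is $c>0$ with the following property. For every sequence of forecasts $\hat y$, some sequence of models with $r\le2$ satisfies the stated assumptions and has*

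$$\mathbb P\big(|\hat y-\gamma'F_{T+h}|\ge c\mathcal R\big)\ge c$$

*for all large $n$ and $T$.*

**Proof.** It suffices to treat each term of $\mathcal R$ separately. We use the two-point method (Tsybakov, 2009, Chapter 2) in the following form. Suppose that two models give the same joint law to the data and $G_t$, conditionally on events of probability at least $p$. Suppose also that their optimal forecasts are functions of $G_t$ whose difference is $N(0,\sigma^2)$. This difference exceeds $\sigma/2$ in absolute value with probability above $0.6$. So under one of the models the forecast error is at least $\sigma/4$ with probability at least $0.3p$.

*The terms $\theta^{3/2}$ and $\mu/d$.* Take $\vartheta=\varphi=\theta$ in case (ii). Take $\vartheta=\mu/d$ and $\varphi=\sqrt\vartheta$ in case (iii). Use (12) with $\pi=\kappa^{-1/2}(1,1/2,0)'$ and with either

$$\nu=(0,0,1)'\qquad\text{or}\qquad\nu\propto(\varphi,-\varphi,1)'.$$

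Both choices have $\nu'\Omega\pi=0$. In case (ii), $\|\Omega\nu\|\le\sqrt6\,\kappa\theta\le T^{-1/2}$. In case (iii), $n\nu'\Omega\nu\le4n\kappa\vartheta=\mu$. By (13), the two optimal forecasts differ by a centred Gaussian variable of variance

$$\frac{\varphi^2/4}{3\varphi^2/2+1/\vartheta}\ge\frac{\varphi^2\vartheta}{10}.$$

The right side is $\theta^3/10$ in case (ii) and $(\mu/d)^2/10$ in case (iii).

Draw the $o_i$ independently and uniformly on the sphere. Reflections preserve this law, so the $o_{i1}$ are i.i.d. uniform for either $\nu$. On $\mathcal N$, the data and $G_t$ therefore have the same joint law under both mixtures, and the two-point bound applies with $p=1/2$. The condition $\sum_io_io_i'\succeq(n/4)I$ holds with probability tending to one. Hence some fixed choice of $\nu$ and $(o_i)$, covered by Lemma 4, has error probability at least $1/8$.

*The term $\theta$ in case (i).* Let $g_s$ be i.i.d. $N(0,1)$ and set

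$$G_s=\sigma_sg_s,\qquad x_{is}=\sqrt\kappa\,G_s+(1-\kappa\sigma_s^2)^{1/2}\varepsilon_{is},\qquad y_{s+h}=g_s/\sigma_s.$$

Compare $\sigma_s^2=1$ with $\sigma_s^2=1+\theta(1+\varsigma_{1s})$. Both are one-factor models, with optimal forecasts $G_t$ and $G_t/(1+\theta)$. The conditional second moments of the predictors vary by at most $\kappa\theta\le T^{-1/2}$ around their means, and those with $y_{s+h}$ are constant. So Assumption 2 holds as in Lemma 4. With probability at least $1/4$, the second model has $\sigma_s=1$ at all dates $1,\dots,T+h$. The two-point bound applies with $\sigma=\theta/(1+\theta)$.

*The term $\sqrt\rho$.* Let $F_s,g_s$ be i.i.d. $N(0,1)$ and set

$$G_s=\sqrt{1-\rho}\,F_s+\sqrt\rho\,g_s,\qquad x_{is}=\sqrt\kappa\,G_s+\sqrt{1-\kappa}\,\varepsilon_{is},\qquad y_{s+h}=F_s.$$

This i.i.d. Gaussian model has $\|\Psi\|\le2\psi$ and satisfies the assumptions of all three cases. Given the data and $G_t$, the variable $F_t$ is Gaussian with variance $\rho$.

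*The term $T^{-1/2}$.* In the last model take $G_s=F_s$ and $y_{s+h}=\gamma F_s+v_{s+h}$, with independent standard Gaussian errors and $\gamma\in\{0,T^{-1/2}\}$. The two joint laws of the data and $F_t$ have Kullback–Leibler divergence $1/2$, hence total variation distance at most $1/2$. The two probabilities of an error of at least $T^{-1/2}/8$ therefore sum to at least $\mathbb P(|F_t|\ge1/4)-1/2>0.3$. □

Thus parts (i) and (ii) of Theorem 1 are minimax, and the first bound of Theorem 2 is minimax up to the logarithm in its last term. The model class grows as $d$ decreases. Theorem 3 therefore also shows that $\theta\to0$ is necessary for consistency over the whole class defined by Assumptions 1 and 2.

It remains to show that the slower rate for ordinary ridge is not an artefact of the proof. PC discards the spurious factor in (12). Ordinary ridge can shrink it only by biasing the true factors.

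**Theorem 4.** *Let $\theta\to0$ and $d\theta^{3/2}\ge1$. There are $c>0$ and a sequence of models satisfying Assumptions 1, 2 and 4, with $r=2$ and $\psi=1$, such that*

$$\mathbb P\big(|X_{T+h}'\hat\beta_{\lambda,1}-\gamma'F_{T+h}|\ge c\,\theta^{3/4}\big)\ge c$$

*for all large $n,T$ and for every penalty $\lambda>0$, even one chosen from the estimation sample.*

**Proof.** Use (12) with $\vartheta=\theta$, $\nu\propto(-\theta,0,1)'$ and $\pi=\kappa^{-1/2}(1,0,1)'$. Then $\nu'\Omega\pi=0$ and $\|\Omega\nu\|\le T^{-1/2}$.

Draw the $o_i$ uniformly and condition on $\mathcal N$. Let $O$ have rows $o_{i1}'$, and put $L=O\Omega^{1/2}$ and $J=n(O'O)^{-1}=3I+O_p(n^{-1/2})$. Given $O$, the observations are i.i.d. and have the form

$$X_s=Lg_s+D\varepsilon_s,\qquad y_{s+h}=\omega'g_s,\qquad\omega=(1,0,\sqrt\theta)'.$$

Here $g_s\sim N(0,I)$, and $D$ is diagonal with $I/2\preceq D^2\preceq I$. By (13),

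$$v_{s+h}=\frac{1-\theta}{1+\theta^3}\big(\sqrt\theta\,g_{3s}-\theta^2g_{1s}\big).$$

So $\gamma'F_s=\omega_*'g_s$ with $\omega_*=(1,0,0)'+O(\theta^{3/2})$.

Write $\hat\beta=\hat\beta_{\lambda,1}$ and $m=L'\hat\beta$. Given $O$ and the estimation sample, the forecast error is centred Gaussian with variance

$$\mathcal E^2=\|m-\omega_*\|^2+\|D\hat\beta\|^2.$$

Multiplying $\lambda\hat\beta=S_{Xy}-S_{XX}\hat\beta$ by $L^+$ gives

$$\lambda(L'L)^{-1}m=\omega-m+f,\tag{14}$$

$$f=L^+(S_{Xy}-L\omega)-L^+(S_{XX}-LL'-D^2)\hat\beta-L^+D^2\hat\beta.$$

We first bound $f$. All $O_p$ terms below are uniform in $\lambda$. Since $d\theta\ge\theta^{-1/2}\to\infty$, we have $\|L^+\|^2\le4\|J\|/(d\theta)=o_p(1)$. Hence $L^+X_s$ has conditional covariance of norm $O_p(1)$. Computing variances entry by entry gives

$$\|f\|\le O_p(1)\big[T^{-1/2}+(1+\sqrt{n/T})\|\hat\beta\|\big].$$

If $n\le4T$, we use $\|\hat\beta\|\le\sqrt2\,\mathcal E$.

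If $n>4T$, put $b=L^{+\prime}\omega$. Then $\|b\|^2\le8\|J\|/d$ and $y_{s+h}=X_s'b-\varepsilon_s'Db$. The conditional covariance of $X_s$ is at least $I/2$. With probability tending to one, the $T$ singular values of the data matrix are therefore at least $\sqrt n/4$. The singular value formula for ridge then gives

$$\|\hat\beta\|\le\|b\|+\frac4{\sqrt n}\Big(\sum_{s=1}^T(\varepsilon_s'Db)^2\Big)^{1/2}=O_p(d^{-1/2}).$$

Since $T^{-1/2}\le\sqrt{n/(Td)}\le\theta$, both cases yield $\|f\|\le O_p(1)(\mathcal E+\theta)$.

Choose $K$ so that, with conditional probability at least $0.9$, we have $\|J-3I\|\le K/\sqrt n$ and $\|f\|\le K(\mathcal E+\theta)$ for all $\lambda$. Put $\ell=\lambda/(n\kappa)$ and $\tilde m=(m_1,m_2/\sqrt2,m_3/\sqrt\theta)'$. The first and third coordinates of (14) read

$$\ell(J\tilde m)_1=1-m_1+f_1,\qquad\ell(J\tilde m)_3=\theta-\sqrt\theta\,(m_3-f_3).\tag{15}$$

Suppose that $\mathcal E\le c_0\theta^{3/4}$ for some $\lambda$. Because $n^{-1/2}\le\theta^{3/4}$, we then have

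$$(J\tilde m)_1=3+o(1),\qquad|(J\tilde m)_3|\le(3c_0+o(1))\theta^{1/4}.$$

The first equation of (15) gives $\ell\le\big((K+1)c_0/3+o(1)\big)\theta^{3/4}$. The left side of the second equation is thus at most $\big((K+1)c_0^2+o(1)\big)\theta$, while its right side is $(1+o(1))\theta$. This is impossible if $(K+1)c_0^2<1$.

Hence, with probability at least $0.45$, the event $\mathcal N$ occurs and $\inf_\lambda\mathcal E\ge c_0\theta^{3/4}$. Some fixed choice of $(o_i)$ covered by Lemma 4 has this property with probability at least $0.4$. The conditional normality of the forecast error completes the proof. □

If $d\theta^{3/2}<1$, then $\theta^{3/4}<\sqrt\rho$ and Theorem 3 applies instead. So $\sqrt\rho+\theta^{3/4}$ is the exact worst-case rate of optimally tuned ordinary ridge. It matches the worst-case rate of PC if and only if $\theta^{3/4}=O(\sqrt\rho)$, that is,

$$n^{4\alpha+2\delta}=O(T^3).\tag{16}$$

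For $\delta=0$, $\alpha=1$ and $n=T$, Theorem 4 gives an error of order at least $T^{-3/8}$, whereas Theorem 1 of DGR states $T^{-1/2}$. The discrepancy comes from their Lemma 6. It bounds $\mathbb E\|X_t'V_2\|^2$, where $V_2$ contains the non-dominant eigenvectors, by the largest non-dominant eigenvalue. That expectation equals the *sum* of those eigenvalues.

**Remark 2.** The models of Theorem 4 change with $n$, but the failure also occurs in one fixed infinite panel. Let $n_0=0$, $n_1=4$ and $n_{k+1}=2^{n_k}$ for $k\ge1$. For $n_{k-1}<i\le n_k$ put

$$\sqrt2\,x_{is}=F_s+n_k^{-1/4}\varsigma_{is}g_{ks}+(1-n_k^{-1/2})^{1/2}\varepsilon_{is},\qquad y_{s+h}=F_s+\sum_{k\ge1}n_k^{-1/4}g_{ks}.$$

Here $F_s,g_{ks},\varepsilon_{is}$ are i.i.d. $N(0,1)$, and the signs of block $k$ are redrawn with probability $1/(4n_k)$, independently across blocks. As in Lemma 4, Assumptions 1, 2 and 4 hold with $d=n$ and $\psi=1$.

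Take $n=T=n_k$ and the penalty of DGR, $\lambda=n/\sqrt T$. Condition on no redraw in block $k$, and let $\varsigma$ be its sign vector padded with zeros. Put $m_1=\sum_i\hat\beta_i/\sqrt2$ and $m_2=n^{-1/4}\varsigma'\hat\beta/\sqrt2$. Given the sample and all signs, the forecast error is centred Gaussian with variance

$$\mathcal E^2\ge(m_1-1)^2+m_2^2+\|\hat\beta\|^2/4.$$

Without the terms in $F_s$ and $g_{ks}$, the sample covariance of the predictors has norm $O_p(1+n_{k-1})=O_p(\log n)$. The ridge residuals therefore differ from $v_{s+h}$ by $O_p(\mathcal E\sqrt{\log n})$ in root mean square. The variable $n^{-3/4}\varsigma'X_s$ has bounded variance, and its sample covariance with $v_{s+h}$ is $(1+o_p(1))n^{-1/4}/\sqrt2$. Multiplying the normal equations by $n^{-3/4}\varsigma'$ gives

$$\sqrt2\,m_2=(1+o_p(1))\,n^{-1/4}/\sqrt2+O_p(\mathcal E\sqrt{\log n}).$$

As $|m_2|\le\mathcal E$, the error is at least of order $T^{-1/4}/\sqrt{\log T}$ with probability bounded away from zero.

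## 7. Conclusions

Stationarity is enough to control the dependence between the forecast date and the estimation sample. Under componentwise convergence of sample covariances, this gives the minimax forecasting rates for strong and weak factors. PC regression and ridge of order three attain them. Ordinary ridge is consistent on the same range of factor strengths, and it attains the minimax rate exactly when (16) holds. Under a spectral bound on the idiosyncratic component, all these forecasts remain consistent for much weaker factors, with no further restriction on its serial dependence.

Two questions about Theorem 2 remain open: whether its logarithm is necessary, and whether its rate for ordinary ridge is sharp. Our lower bounds concern the stated classes, in which regression errors are only uncorrelated with the predictors. They do not exclude faster rates under independence.
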